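# One Round per User: Recovering Nah Bandit Clusters from the Anchoring Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nah Bandit, a user sees a whole menu, is anchored toward the recommended option, and may choose something else. Existing methods find user clusters by fitting long individual histories. We ask whether the clusters can be recovered when the menu never changes and each user is seen only once. This is impossible without anchoring. With anchoring of unknown, cluster-specific strength, we prove that a generic population of $K$ logit clusters on $A\ge3$ options is identifiable if and only if $K\le A-2$. We also determine the sample complexity when the anchoring strength $s$ is small or large: accuracy $\epsilon$ with confidence $1-\delta$ takes $\Theta((s^{-4}+s^3)\epsilon^{-2}\log(1/\delta))$ users. Finally, when $A\ge(K+1)^2$, linear algebra alone recovers the clusters, for generic option features of any dimension.

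## I. Introduction

A shop or a cafeteria shows the same options to many people, and often cannot link one visit to the next. Zhou, Cho and Wu [1] model recommendation in such physical settings as a *Nah Bandit*. The provider recommends one option, which gains utility through anchoring, and then observes the user's choice from the full menu. Their Expert with Clustering (EWC) algorithm has an offline phase that fits a logit model to each user's history and clusters the fitted parameters. Its estimation guarantee needs histories that grow longer as the target error shrinks.

Can the clusters be recovered from **one round per user**? If users ignore recommendations, the data reveal only the average choice distribution, so even two clusters cannot be separated. Anchoring changes this. Recommending an option draws away mostly those users who already like it. The users who still say "nah" therefore form a different mixture of clusters for each recommendation. We show that this variation identifies as many clusters as a parameter count permits, although the strength of the anchoring is itself unknown.

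**Table I. Identification of logit mixtures from one choice per user**

| | What the provider varies | Effect on utilities | Number of clusters |
|---|---|---|---|
| No anchoring | Recommendation | None | $K=1$ |
| Slate queries [9]–[11] | Available options | Known | $K=2$ |
| This work | Recommendation | Unknown, cluster-specific | Exactly $K\le A-2$ |

### A. Contributions

1. We prove that $K\le A-2$ is the exact threshold for generic identifiability. On any larger menu, $K+2$ distinct recommendations suffice and $K$ do not.
2. We prove matching upper and lower bounds on the number of users. It grows as $s^{-4}$ under weak anchoring and as $s^3$ under strong anchoring.
3. We give a polynomial-time recovery algorithm for menus of at least $(K+1)^2$ options.

## II. Related Works

### A. Recommendation with Non-compliance

Compliance-aware bandits [2] and instrument-armed bandits [3] use the action actually taken to learn about treatment outcomes. The Nah Bandit [1] uses it to learn preferences, and corrects for anchoring as a source of bias. In our setting, anchoring is the only source of information about heterogeneity.

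### B. Mixtures of Logit Models

Mixtures with many components can be identified from several linked observations of one user, such as repeated choices or a ranking [4]–[6]. They can also be identified from sufficiently rich covariate variation [7], [8]. Neither is available here.

The closest work observes one choice per user and varies the set of available options, called the slate. Chierichetti, Kumar and Tomkins [9] treat uniform mixtures of two logits. Tang [10] and Zhang et al. [11] prove generic identifiability for two components with general weights. Conlon, Mortimer and Sarkis [12] fit low-rank logit mixtures to second-choice data, which correspond to infinitely negative anchoring. To our knowledge, no threshold or sample complexity has been established for a fixed menu with unknown anchoring. Our proof also gives a slate result for every $K$ (Corollary 1).

### C. Uniqueness of Decompositions

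We use the tangency criterion for unique decomposition due to Chiantini, Ciliberto and Ottaviani [13], [14], in the Hessian form of [15]. We include a proof of the real version that we need. The new work is to verify it for every $K$, both for the anchored model and for its two limits, and to turn those limits into rates. Our algorithm follows the strategy of linearizing and then diagonalizing, familiar from tensor decomposition [16].

## III. One-Round Nah Bandit

### A. Definition

**Definition 1.** A provider has a fixed menu $[A]$ with $A\ge3$, and meets $N$ users in turn. Each user independently belongs to a hidden cluster $k\in[K]$ with probability $\pi_k>0$. The provider recommends an option $r$, based only on earlier users and its own randomness. It observes the choice $y$, and the user leaves.

Choices follow the non-compliance model of [1]. Cluster $k$ has a baseline logit choice distribution $p_k$ with positive entries, and the recommended option gains utility $\theta_{k,\mathrm{rec}}$. With $\kappa_k=e^{\theta_{k,\mathrm{rec}}}-1>-1$,

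$$
\Pr(y\mid r,k)=\frac{p_k(y)\,(1+\kappa_k\mathbf 1_{y=r})}{1+\kappa_kp_k(r)}.
$$

Until Section V the $p_k$ are unrestricted, as they are when the option features are affinely independent.

### B. Problem Formulation

A *population* is a tuple $(\pi_k,p_k,\kappa_k)_{k\le K}$. Populations form a space of dimension $K(A+1)-1$. Everything observable is determined by the *nah table*

$$
M(r,y)=\sum_{k=1}^K\frac{\pi_kp_k(y)}{1+\kappa_kp_k(r)},\qquad r\ne y. \tag{1}
$$

A population is *identified* by some rows of $M$ if every $K$-cluster population with those rows is a relabeling of it. Some populations are not identified, for example those with $K\ge2$ and no anchoring. As in [4], [10], [11], we therefore seek statements about Lebesgue-almost every population.

## IV. Identifying the Clusters

### A. The Exact Threshold

**Theorem 1 (Number of Identifiable Clusters).**

(a) *If $K\le A-2$, almost every population is identified by any $K+2$ rows of $M$.*

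(b) *If $K\ge A-1$, or if at most $K$ rows are observed, almost every population shares its observed rows with a continuum of other populations.*

The proof is in Appendix C. Part (b) is a dimension count. Part (a) shows that there is no other obstruction for the full table, and that uniqueness is global. At $K=A-2$, the table has only three more entries than the model has parameters.

Setting $\kappa_k=-1$ in (1) amounts to removing option $r$ from the menu. This gives a result in the setting of [9]–[11] for any number of components.

**Corollary 1.** *If $A\ge K+3$, almost every mixture of $K$ multinomial logits, with unknown weights, is identified by its choice probabilities on any $K+2$ slates of size $A-1$.*

### B. Sample Complexity Analysis

To vary the strength of anchoring, write $\kappa_k=sg_k$ with $s,g_k>0$. Let $\Theta_+$ be the space of tuples $\vartheta=(\pi_k,p_k,g_k)_{k\le K}$. We measure error by Euclidean distance, minimized over relabelings.

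Fix a compact set $\mathcal C\subset\Theta_+$. Let $N^*(s,\epsilon,\delta)$ be the least number of users with which some procedure estimates every $\vartheta\in\mathcal C$ to within $\epsilon$, with probability at least $1-\delta$. The procedure knows $s$ and $\mathcal C$, and may recommend adaptively.

**Theorem 2 (Sample Complexity).** *Let $2\le K\le A-2$. There is a closed null set $Z\subset\Theta_+$ with the following property. For every compact $\mathcal C\subset\Theta_+\setminus Z$ with nonempty interior, there are $s_0,\epsilon_0\in(0,1)$ such that*

$$
N^*(s,\epsilon,\delta)=\Theta\!\left(\bigl(s^{-4}+s^{3}\bigr)\frac{\log(1/\delta)}{\epsilon^2}\right)
$$

*whenever $s\le s_0$ or $s\ge1/s_0$, $\epsilon\le\epsilon_0$, and $\delta\le1/8$. The constants depend only on $A$, $K$ and $\mathcal C$. Recommending all options equally often attains the bound.*

The proof is in Appendix D. Weak anchoring changes choice probabilities by order $s$, which might suggest that $s^{-2}$ users are enough. However, the first-order effect reveals only second moments of the preferences, and these leave a rotation of the clusters undetermined. The rotation becomes visible at order $s^2$.

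Under strong anchoring, about one user in $s$ says "nah". The proof shows that $O(s\epsilon^{-2}\log(1/\delta))$ users then suffice for the preferences $p_k$. To leading order, though, a small cluster that often refuses looks like a large cluster that seldom does. Telling them apart costs the additional factor $s^2$.

## V. Spectral Cluster Recovery

Theorem 1 does not supply an efficient algorithm. We now give one for larger menus. For $\kappa_k\neq0$, put

$$
v_k=\kappa_kp_k,\qquad w_k=\pi_k/\kappa_k,\qquad u_k(r)=\frac1{1+v_k(r)}. \tag{2}
$$

Then $M(r,y)=\sum_kw_ku_k(r)v_k(y)$. Low rank determines the factors only up to a change of basis, and the identities $u_k(y)(1+v_k(y))=1$ single out the correct basis. Below, subscripts on $M$ denote submatrices.

**Algorithm 1: Spectral Cluster Recovery**

1. Choose disjoint $I,J,L\subset[A]$ with $|I|=|J|=K$ and $|L|=K^2+1$.
2. Set $q_y=M_{IJ}^{-1}M_{Iy}$ for $y\notin I$.
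3. Draw a Gaussian random solution $(X,\zeta,c)\in\mathbb R^{K\times K}\times\mathbb R^K\times\mathbb R$ of the homogeneous linear system $M_{yJ}(Xq_y+\zeta)=c$, $y\in L$.
4. Find the eigenvalues $h_k$ and left eigenvectors $V_k$ of $X$, scaled so that $V_k\zeta=h_k$. Let $V$ have rows $V_k$.
5. Set $v_k(y)=V_kq_y$ for $y\notin I$. Use the identity $(M_{rJ}V^{-1})_k=w_k/(1+v_k(r))$ at one $r\in L$ to get $w_k$, and then at each $r\in I$ to get $v_k(r)$.
6. Return $\kappa_k=\sum_yv_k(y)$, $p_k=v_k/\kappa_k$ and $\pi_k=w_k\kappa_k$.

**Theorem 3 (Exact Recovery).** *Let $A\ge(K+1)^2$ and $d\ge1$, and let $p_k(y)\propto\exp(x_y^\top\theta_k)$ with $x_y,\theta_k\in\mathbb R^d$. For almost every $(x,\theta,\pi,\kappa)$, Algorithm 1 recovers the population from $M$ with probability one. It uses $O(K^6+AK^2)$ arithmetic operations and one $K\times K$ eigendecomposition.*

The proof is in Appendix E. If the features affinely span $\mathbb R^d$, the recovered $p_k$ determine the $\theta_k$. These are the centroids that the online phase of EWC uses as experts.

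## VI. Conclusion

On a fixed menu of $A$ options, anchoring lets a provider recover up to $A-2$ clusters without seeing any user twice. Full recovery becomes expensive both when users nearly ignore recommendations and when they nearly always comply.

Our model places every user exactly at a cluster centroid, so it does not cover variation within clusters. The constants in Theorem 2 come from compactness and are not explicit in $A$ and $K$. We leave open whether polynomial-time recovery is possible near the threshold $A=K+2$.

## Appendix: Proof Details

"Generic" means outside the zero set of a nonzero polynomial. We use three standard facts about semialgebraic sets [17]:

- Such a set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is smooth on a dense open subset.

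### A. A Uniqueness Criterion

Let $f:U\to\mathbb R^n$ be a rational map on a nonempty Zariski-open set $U\subset\mathbb R^m$. Put

$$
\Psi_f(w,v)=\sum_{k=1}^Kw_kf(v_k),\qquad F_C=\langle C,f\rangle\quad(C\in\mathbb R^n).
$$

For $v=(v_1,\dots,v_K)$, let $\mathcal T(v)$ be the span of the $K(m+1)$ vectors $f(v_k)$ and $\partial_jf(v_k)$. Its orthogonal complement $\mathcal K(v)$ consists of those $C$ for which $F_C$ and $\nabla F_C$ vanish at every $v_k$. Always $\dim\mathcal K(v)\ge n-K(m+1)$.

**Lemma 1 (after [13]–[15]).** *Assume the following.*

- *(H1) For generic $z\in U$, the equation $f(z)=cf(z')$ with $c\in\mathbb R$ and $z'\in U$ forces $z'=z$.*
- *(H2) For some $v$, $\dim\mathcal K(v)=n-K(m+1)$, and the Hessians $\nabla^2F_C(v_1)$, $C\in\mathcal K(v)$, have no common nonzero kernel vector.*

*Then at a generic $(w,v)$ the differential $D\Psi_f$ is injective, and the fiber of $\Psi_f$ consists of the relabelings of $(w,v)$.*

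*Proof.* Let $E$ be the matrix whose columns are the spanning vectors of $\mathcal T(v)$. The condition in (H2) says exactly that the linear map

$$
(h,c_1,\dots,c_m)\mapsto\bigl(\partial_h\partial_jf(v_1)-Ec_j\bigr)_{j\le m}
$$

is injective. Its entries are rational in $v$, so it is generically injective. By symmetry, the same holds with any $v_k$ in place of $v_1$. Call $(w,v)$ *regular* if all these conditions hold, all $w_k\ne0$, and every $v_k$ has the property in (H1). Generic tuples are regular. At a regular tuple, $D\Psi_f$ is injective with image $\mathcal T(v)$.

Suppose the claim about fibers fails. By the facts above, there are a ball $O$ of regular tuples and a smooth map $G:(w,v)\mapsto(w',v')$ on $O$ such that $\Psi_f\circ G=\Psi_f$ and $G(w,v)$ is never a relabeling of $(w,v)$. The chain rule shows that $DG$ is invertible. After shrinking $O$, we may therefore assume that $G(O)$ is regular. The chain rule then gives $\mathcal T(v')=\mathcal T(v)$, and so $\mathcal K(v')=\mathcal K(v)$.

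Fix $v$ and $C\in\mathcal K(v)$. We have $\nabla F_C(v_j'(w,v))=0$ for all $w$. Differentiating gives $\nabla^2F_C(v'_j)\,\partial v_j'/\partial w_k=0$. This holds for every $C\in\mathcal K(v')$, so regularity shows that $v'$ does not depend on $w$.

Letting $w$ vary now shows that the $f(v_k)$ and the $f(v'_j)$ span the same $K$-dimensional space. Thus

$$
f(v_j'(v))=\sum_kc_{jk}(v)f(v_k)
$$

with smooth coefficients. Differentiate in $v$ and reduce modulo that span. The left side has rank at most $m$. The right side has rank $m\cdot\#\{k:c_{jk}\ne0\}$. Since $f(v_j')\neq0$, exactly one $c_{jk}$ is nonzero, and (H1) gives $v_j'=v_k$. Linear independence then makes $G(w,v)$ a relabeling of $(w,v)$, a contradiction. ∎

### B. The Anchored Model and Its Two Limits

The *circulation* of an array $X$ around distinct indices $i,j,l$ is

$$
X_{ij}+X_{jl}+X_{li}-X_{ji}-X_{lj}-X_{il}.
$$

We consider three maps.

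- $f(v)=\bigl(v_y/(1+v_r)\bigr)_{r\ne y}$, with $m=A$ and $n=A(A-1)$.
- $f_0(v)$ lists the $v_y$, the products $v_rv_y$ for $r<y$, and the circulations of $(v_r^2v_y)$ around triples containing option 1. These circulations span all the others. Here $m=A$ and $n=A(A-1)+1$.
- $f_\infty(z)=(z_y/z_r)_{r\ne y}$, normalized by $z_A=1$, with $m=A-1$ and $n=A(A-1)$.

Also put $\psi(z)=(z_y/z_r^2)_{r\neq y}$.

**Lemma 2.** *Let $2\le K\le A-2$. The conclusion of Lemma 1 holds for $f$, $f_0$ and $f_\infty$. Moreover, for generic $z_1,\dots,z_K$, the $K(A+1)$ vectors $f_\infty(z_k)$, $\partial_jf_\infty(z_k)$ ($j<A$) and $\psi(z_k)$ are linearly independent.*

*Proof.* It suffices to treat $A=K+2$. For a larger menu, apply that case to each set of $K+2$ options containing option $A$. Generic weights $w_k$ are distinct, so they match the labels across these sets. Injectivity of the differential and linear independence follow by restriction to the same sets.

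We first check (H1), at a point with distinct nonzero coordinates. For $f$ and $f_\infty$, ratios within rows determine the point up to a scalar $t$. This settles $f_\infty$. For $f$, a ratio within column 3 gives $(1+tv_1)(1+v_2)=(1+v_1)(1+tv_2)$, so $t=1$. For $f_0$, the equations $v=cv'$ and $v_1v_2=cv_1'v_2'$ give $c=1$.

For (H2), write $a=K+1$ and $b=K+2$, and let $e_y$ be the standard basis vectors. Let $h$ be a common kernel vector of the Hessians, and put $\bar h=\sum_{y=2}^Kh_y$. For an array $C$ with zero diagonal, let $\rho_r$, $\sigma_y$ and $\tau$ be its row sums, column sums and total.

**Step 1: the map $f$.** Here $F=\sum_{r\ne y}C_{ry}u_rv_y$ with $u_r=1/(1+v_r)$. Its gradient and Hessian are

$$
\partial_yF=\sum_rC_{ry}u_r-u_y^2(Cv)_y,\qquad H_{yy}=2u_y^3(Cv)_y,\qquad H_{ry}=-u_r^2C_{ry}-u_y^2C_{yr}\quad(r\neq y).
$$

Take the points $e_k+c_ke_a$, with $c_1=-2$ and $c_k=1$ for $k\ge2$. Put $\omega_k=1/(1+c_k)$. At the $k$th point, the equations $\partial_kF=\partial_aF=F=0$ are equivalent to

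$$
\sigma_k=(1-\omega_k)C_{ak}+\tfrac{c_k}4C_{ka},\qquad \sigma_a=\tfrac12C_{ka}+\omega_k^2C_{ak},\qquad \tfrac14C_{ka}+\omega_k^2C_{ak}=0.
$$

Hence $C_{ka}=4\sigma_a$, $C_{ak}=-(1+c_k)^2\sigma_a$ and $\sigma_k=-c_k^2\sigma_a$. The remaining equations are

$$
\tfrac12C_{ky}+C_{yk}=\sigma_y-(1-\omega_k)C_{ay}-c_kC_{ya},\qquad y\notin\{k,a\}. \tag{3}
$$

For $k,y\in[K]$, equation (3) and its counterpart with $k,y$ exchanged determine $C_{ky}$ and $C_{yk}$ as multiples of $\sigma_a$. The column sums then determine row $b$.

Equation (3) with $y=b$ expresses $C_{kb}-2\sigma_b$ in terms of $\sigma_a$ and $C_{ab}$. Substituting into $\sigma_b=C_{ab}+\sum_kC_{kb}$ determines $\sigma_b$, since $2K\ne1$. So $\dim\mathcal K\le2=n-K(m+1)$. Equality follows, and $\sigma_a,C_{ab}$ are free parameters.

For $(\sigma_a,C_{ab})=(0,1)$, we have $F=v_b\sum_rC_{rb}u_r$. Row $a$ of its Hessian at the first point gives $h_b=0$.

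For $\sigma_a=1$, equation (3) gives $C_{1y}=-20$, $C_{y1}=25$ and $C_{yy'}=-2$, for distinct $y,y'\in\{2,\dots,K\}$. At the first point,

$$
H_{11}=-2,\quad H_{aa}=2,\quad H_{1a}=H_{ya}=0,\quad H_{1y}=-20,\quad H_{yy}=34,\quad H_{yy'}=4.
$$

Rows $a$ and $1$ give $h_a=0$ and $h_1=-10\bar h$. Row $y$ becomes $30h_y+204\bar h=0$. Summing over $y$ gives $\bar h=0$, and hence $h=0$.

**Step 2: the map $f_0$.** Here

$$
F=\sum_yL_yv_y+\sum_{r<y}G_{ry}v_rv_y+\sum_{r\ne y}B_{ry}v_r^2v_y,
$$

where $G$ is symmetric and $B$ is antisymmetric with zero row sums. The Hessian has entries $H_{yy}=2(Bv)_y$ and $H_{ry}=G_{ry}+2B_{ry}(v_r-v_y)$.

Take the points $\lambda_ke_k+c_ke_a$, with $(\lambda_1,c_1)=(2,-3)$ and $(\lambda_k,c_k)=(1,1)$ for $k\ge2$. The equations $F=\partial_kF=\partial_aF=0$ give

$$
B_{ka}=\frac{L_a}{\lambda_k^2},\qquad L_k=-\frac{c_k^2L_a}{\lambda_k^2},\qquad G_{ka}=\frac{2(c_k-\lambda_k)L_a}{\lambda_k^2}.
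$$

The remaining equations are

$$
L_y+\lambda_kG_{ky}+\lambda_k^2B_{ky}+c_kG_{ay}+c_k^2B_{ay}=0,\qquad y\notin\{k,a\}. \tag{4}
$$

For $k,y\in[K]$, the two equations for this pair determine $G_{ky}$ and $B_{ky}$ from $L_a$, since $\lambda_k+\lambda_y\ne0$. The zero row sums determine the rest of $B$. Equation (4) with $y=b$ determines $G_{kb}$ from $L_a,L_b,G_{ab}$. Thus $\dim\mathcal K=3=n-K(m+1)$, and these three parameters are free.

For $(L_a,L_b,G_{ab})=(0,0,1)$, we have $F=v_b\sum_{r\neq b}G_{rb}v_r$. Row $a$ of the Hessian gives $h_b=0$.

For $L_a=4$, equation (4) gives $G_{1y}=20$, $G_{yy'}=8$ and $B_{1y}=B_{yy'}=0$. At the first point,

$$
H_{11}=-6,\quad H_{aa}=-4,\quad H_{1a}=0,\quad H_{1y}=20,\quad H_{ya}=24,\quad H_{yy}=-24,\quad H_{yy'}=8.
$$

Rows $1$ and $a$ give $h_1=\frac{10}3\bar h$ and $h_a=6\bar h$. Row $y$ becomes $32h_y=\frac{656}3\bar h$. Since $\frac{656}3(K-1)\ne32$, summing gives $\bar h=0$, and hence $h=0$.

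**Step 3: the map $f_\infty$.** Here $F=\sum_{r\ne y}C_{ry}z_y/z_r$. The derivative formulas of Step 1 apply with $v=z$ and $u_r=1/z_r$. By homogeneity, $\partial_bF$ vanishes whenever the other partial derivatives do.

Take the points $\mathbf 1+e_k$. The equations $F=\partial_kF=0$ give $\sigma_k=\tau$ and $\rho_k=4\tau$. The others are

$$
\tfrac12C_{ky}+C_{yk}=\sigma_y-\rho_y,\qquad y\ne k.
$$

Suppose $\tau=\sigma_a-\rho_a=0$. Then $\sigma_y=\rho_y$ for every $y$, because these differences sum to zero. It follows that $C$ vanishes on $[K]\times[K]$, and that

$$
C_{kb}=-C_{ka},\qquad C_{ak}=-C_{bk}=-\tfrac12C_{ka}.
$$

If also every $C_{ka}=0$, then $C_{ba}\pm C_{ab}=0$, so $C=0$. Thus $\dim\mathcal K=K+2=n-K(m+1)$, and $\tau$, $\sigma_a-\rho_a$ and the $C_{ka}$ are free.

Keep $\tau=\sigma_a-\rho_a=0$. The normalization $z_b=1$ gives $h_b=0$. Row $2$ of the Hessian at the first point gives $-\frac12C_{2a}h_a=0$, so $h_a=0$. Row $a$ then gives

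$$
\tfrac14C_{1a}h_1-\tfrac12\sum_{y=2}^KC_{ya}h_y=0
$$

for all values of the $C_{ka}$. Hence $h=0$.

**Step 4: independence with $\psi$.** One example suffices. Take $z_k=\mathbf 1+e_k-2e_a$, and let $C$ be orthogonal to all the listed vectors. We show that $\rho_a=\sigma_a=0$ forces $C=0$. The orthogonal complement then has dimension at most $2=n-K(A+1)$, as required.

The identity $\sum_y\partial_yF=\sum_r\rho_r/z_r-\langle C,\psi(z)\rangle$ shows that $\sum_r\rho_r/z_r=0$ at each point. Hence $\rho_k=2\tau$. The equations $\partial_kF=\partial_aF=F=0$ read

$$
\sigma_k-2C_{ak}=\tfrac12(\tau-C_{ka}),\qquad C_{ak}=-\tfrac12C_{ka},\qquad \sigma_k-2C_{ak}+C_{ka}=0.
$$

So $C_{ka}=-\tau$, $C_{ak}=\tau/2$ and $\sigma_k=2\tau$. For distinct $k,y\in[K]$, the equation $\partial_yF=0$ reads $\frac12C_{ky}+C_{yk}=-3\tau$, and so $C_{ky}=-2\tau$.

The column sums now give $C_{bk}=(2K-\frac12)\tau$ and $C_{ba}=K\tau$. Adding all row sums yields $\tau=(2K^2+\frac52K)\tau$, so $\tau=0$. All entries outside column $b$ therefore vanish, and the zero row sums give $C=0$. ∎

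### C. Proofs of Theorem 1 and Corollary 1

*Part (a).* First allow arbitrary positive $\pi_k$, both in the population and in its competitors. Failure of identification is invariant under scaling $\pi$. So if the failures form a null set here, they also form a null set on the slice $\sum_k\pi_k=1$.

Where all $\kappa_k\ne0$, the change of variables (2) is a diffeomorphism onto an open set of tuples $(w,v)$, and $M=\Psi_f(w,v)$. Fix a set $I$ of $K+2$ rows. By Lemma 2, or by (H1) if $K=1$, the block $I\times I$ generically determines $(w_k,v_k|_I)_k$ up to relabeling, among competitors with no zero $\kappa_k$.

To exclude the other competitors, write (1) as $\sum_k\chi_k(y)/(1+t_k\chi_k(r))$, where $\chi_k=\pi_kp_k$ and $t_k=\kappa_k/\pi_k$. The blocks produced with some $t_k=0$ form a semialgebraic set of dimension less than $K(K+3)$. The block map has $K(K+3)$ arguments and generically finite fibers, so a generic block avoids this set.

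Finally, for $y\notin I$, the equations $M(r,y)=\sum_kw_ku_k(r)v_k(y)$, $r\in I$, determine the $v_k(y)$. This is because the matrix $(u_k(r))_{r\in I,k\le K}$ generically has rank $K$.

*Part (b).* If $K\ge A-1$, then $K(A+1)-1\ge A^2-2>A(A-1)$. Also $K(A+1)-1>K(A-1)$. In both cases there are more parameters than observed entries. The observation map has locally constant rank outside a null set, and there the constant rank theorem gives fibers of positive dimension.

*Corollary 1.* Now $w_k=-\pi_k$ and $v_k=-p_k$. Since $I\ne[A]$, the tuples $(w_k,v_k|_I)_k$ fill an open set when $\pi$ is unnormalized. The argument of part (a) applies. ∎

### D. Proof of Theorem 2

In this proof, put $w_k=\pi_k/g_k$, $v_k=g_kp_k$ and $z_k=p_k/p_k(A)$. Let $Z$ be the closure of the set where a conclusion of Lemma 2 concerning $f_0$, $f_\infty$ or $\psi$ fails. That set is semialgebraic, and it is null by the scaling argument of Appendix C. Hence $Z$ is null. Below, $c$ and $C$ denote positive constants depending only on $A,K,\mathcal C$, and $M_s$ is the nah table at strength $s$.

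We use the following compactness fact. Let a smooth map $\Phi$ be invariant under relabeling. Suppose that on a compact set it has injective differential and is injective up to relabeling. Then

$$
\|\Phi(\xi)-\Phi(\xi')\|\ge c\,\operatorname{dist}(\xi,\xi') \tag{5}
$$

on a neighborhood of that set. Otherwise there would be pairs approaching the set whose ratio tends to zero. After passing to a subsequence and relabeling, both members converge to one point. Their normalized difference then yields a kernel vector of the differential at that point, a contradiction.

Take two populations in $\mathcal C$ at distance $D$. Write $\Delta$ for differences between them, and put $\eta=\|\Delta M_s\|_\infty$.

**Weak anchoring.** Expand

$$
M_s(r,y)=\sum_k\frac{w_kv_k(y)}{1+sv_k(r)}=\mu_y-sS_{ry}+s^2R_{ry}-s^3E_s(r,y), \tag{6}
$$

where

$$
\mu_y=\sum_kw_kv_k(y),\qquad S_{ry}=\sum_kw_kv_k(r)v_k(y),\qquad R_{ry}=\sum_kw_kv_k(r)^2v_k(y).
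$$

Both $R$ and $E_s$ are Lipschitz on $\mathcal C$, uniformly for $s\le1$. We draw three consequences from (6).

- The first two terms have zero circulation. So every circulation of $\Delta R$ has absolute value at most $6\eta/s^2+CsD$.
- Since $S$ is symmetric, $|\Delta\mu_y-\Delta\mu_r|\le2\eta+Cs^2D$. Since $\sum_y\Delta\mu_y=0$, the same bound holds for $\|\Delta\mu\|_\infty$.
- It follows that $|\Delta S_{ry}|\le3\eta/s+CsD$ for $r\neq y$.

These are the coordinates of $\Delta\Psi_{f_0}$. Applying (5) to $\Psi_{f_0}$ gives $cD\le C(\eta/s^2+sD)$. For small $s$, therefore,

$$
\eta\ge cs^2D. \tag{7}
$$

**Strong anchoring.** Define

$$
\Phi(w,p,t)_{ry}=\sum_k\frac{w_kp_k(y)}{p_k(r)+t_k}.
$$

Then $sM_s=\Phi(w,p,t)$ at $t_k=1/(sg_k)$. At $t=0$, we have $\Phi=\Psi_{f_\infty}(w,z)$, and $\partial\Phi/\partial t_k$ is a nonzero multiple of $\psi(z_k)$. By Lemma 2, (5) applies near the compact set $\{(w,p,0):\vartheta\in\mathcal C\}$. For large $s$ and a suitable labeling,

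$$
s\eta\ge c\bigl(\|\Delta w\|+\|\Delta p\|+s^{-1}\|\Delta(1/g)\|\bigr),\qquad\text{so}\qquad \eta\ge cs^{-2}D. \tag{8}
$$

**Upper bound.** Recommend each option to $\lfloor N/A\rfloor$ users, and let $\widehat M$ be the empirical table. Return a member of $\mathcal C$ minimizing $\|M_s-\widehat M\|_\infty$.

Every entry of $M_s$ is at most $Cq$, where $q=\min(1,1/s)$. Let $0<\gamma\le q$. Bernstein's inequality and a union bound show that $N\ge Cq\gamma^{-2}\log(1/\delta)$ ensures $\|\widehat M-M_s\|_\infty\le\gamma$ with probability at least $1-\delta$. The estimate and the truth then satisfy $\eta\le2\gamma$.

Taking $\gamma=cs^2\epsilon$ in (7) and $\gamma=cs^{-2}\epsilon$ in (8) gives the factors $s^{-4}$ and $s^3$. Taking $\gamma=c\epsilon/s$ in (8) gives the bound for the $p_k$ stated in Section IV-B.

**Lower bound.** Choose an interior point of $\mathcal C$ with distinct $p_k$. We perturb its first two clusters along a curve with a small parameter $\varphi>0$.

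For small $s$, put $\xi_k=\sqrt{w_k}\,(1,v_k)\in\mathbb R^{A+1}$. Replace $(\xi_1,\xi_2)$ by

$$
(\xi_1\cos\varphi+\xi_2\sin\varphi,\ \ \xi_2\cos\varphi-\xi_1\sin\varphi).
$$

This preserves $\sum_k\xi_k\xi_k^\top$. It therefore preserves $\mu$, $S$ and $\sum_k\pi_k=\sum_y\mu_y$. The initial velocity of $v_1$ is $\sqrt{w_2/w_1}\,(v_2-v_1)\ne0$. By (6), each response probability changes by $O(s^2\varphi)$. All response probabilities are at least $c$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $O(s^4\varphi^2)$ per user, whatever is recommended.

For large $s$, keep every $w_k$ and $p_k$ fixed. Replace $(\pi_1,\pi_2)$ by $(\pi_1+\varphi,\pi_2-\varphi)$, and set $g_k=\pi_k/w_k$. Only the argument $t$ of $\Phi$ changes, so each response probability changes by $O(\varphi/s^2)$. All response probabilities are at least $c/s$. The divergence per user is thus $O(\varphi^2/s^3)$.

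In both cases, taking $\varphi=C\epsilon$ gives two members of $\mathcal C$ more than $2\epsilon$ apart, provided $\epsilon_0$ is small. A successful estimator distinguishes them with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality, these errors sum to at least $\frac12e^{-\mathrm{KL}}$ [18, Theorem 14.2]. So the divergence between the two laws of the data is at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. By the chain rule, it is at most $N$ times the per-user bound, even for adaptive recommendations. The lower bound follows. ∎

### E. Proof of Theorem 3

We use the variables (2). Let $u(y)$ and $v(y)$ be the column vectors $(u_k(y))_k$ and $(v_k(y))_k$, and let $W=\operatorname{diag}(w)$. Define three square matrices:

- $U$ has columns $u(r)$, $r\in I$.
- $V$ has columns $v(y)$, $y\in J$.
- $\Gamma$ has one row for each $y\in L$, listing $u_j(y)v_k(y)$ for $j\ne k$, the $u_k(y)$, and $1$.

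Suppose all three are invertible. Since $M_{IJ}=U^\top WV$, we have $q_y=V^{-1}v(y)$. Also $M_{rJ}=u(r)^\top WV$ for $r\notin J$. Put $Y=VXV^{-1}$ and $h=V\zeta$. Using $u_kv_k=1-u_k$, the system in step 3 becomes

$$
\sum_{j\ne k}w_jY_{jk}u_j(y)v_k(y)+\sum_kw_k(h_k-Y_{kk})u_k(y)+\Bigl(\sum_kw_kY_{kk}-c\Bigr)=0,\qquad y\in L.
$$

As $\Gamma$ is invertible, the solutions are exactly $Y=\operatorname{diag}(h)$ and $c=w^\top h$, with $h$ arbitrary. A random solution almost surely has distinct nonzero $h_k$. Step 4 therefore returns the rows of $V$ in some order, and steps 5 and 6 return the population. The operation count follows from Gaussian elimination on $O(K^2)$ unknowns and $O(A)$ matrix–vector products.

It remains to show that the three determinants are nonzero almost everywhere. They are analytic in $(x,\theta,\kappa)$ on a connected domain, so one example suffices. Place the features on the first coordinate axis, at $x_y=t_ye_1$. Give the $\theta_k$ rationally independent first coordinates $\theta_{k1}$. Choose $\kappa_k=\sum_ye^{x_y^\top\theta_k}$, so that $v_k(y)=e^{\theta_{k1}t_y}$.

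The functions $t\mapsto e^{\theta_{k1}t}$ are algebraically independent. The rational functions $v_k/(1+v_j)$ for $j\ne k$, together with the $1/(1+v_j)$ and $1$, are linearly independent, as residues at $v_j=-1$ show. So each of $U$, $V$ and $\Gamma$ evaluates a linearly independent family of functions of $t$, and is invertible for suitable evaluation points. Since $I$, $J$ and $L$ are disjoint, these points can be chosen separately. ∎
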